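# How Many Distance Moments Represent a Shape: the Worst Case for Point-sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boutin, Lee and Comer proved that a generic planar mixture of $n$ equally weighted spherical Gaussians with a given variance $\sigma^2$ is determined, up to a rigid motion, by the distribution of the squared distance between two samples. Their proof uses $n(n-1)/2$ moments, and its extension to arbitrary weights uses $n(n-1)$, although the shape has only $O(n)$ parameters. We show that these counts can hardly be lowered in the worst case. With arbitrary weights, the number of initial moments needed to determine the distribution is $(1+o(1))n^2$, already in the plane. With equal weights, and repeated points allowed, it is at least $(n^2-13)/3$ in the plane, and it is $(1+o(1))n^2/2$ when the dimension tends to infinity, however slowly. For weighted mixtures, we deduce the worst-case sample complexity exponent at high noise, which is $(4+o(1))n^2$. Finally, for $n\ge 11$ and $\sigma=10/n$, we give two equally weighted planar mixtures whose means are reconstructible from their distances, and which can be told apart from $O(n^4)$ sampled points but not from fewer than $2^{n^2}$ independently sampled distances.

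## I. INTRODUCTION

This paper is motivated by the problem of comparing two noisy point-sets without labeling or aligning them. Boutin, Lee and Comer [1] model a noisy point-set as a Gaussian mixture and represent it by the distribution of the squared distance between two independent samples. They prove that this representation is lossless for generic shapes, by recovering the distances between the $n$ means from the first $n(n-1)/2$ moments. They also report that many samples were needed in their experiments.

High moments are expensive to estimate, so one would like to use fewer of them. This seems a reasonable hope, because the distances between $n$ points in the plane depend on only $2n-3$ parameters, and the argument of [1] ignores the relations among them.

We show that, in the worst case, these relations are of little help. For weighted point-sets, the bound obtained by ignoring them is asymptotically exact, including its constant. For equal weights, it cannot be improved by more than a factor $3/2+o(1)$ in the plane, and it is asymptotically exact in any unbounded dimension. We then turn these facts into bounds on the number of samples that hold for every test, including the Kolmogorov-Smirnov test used in [1].

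## II. THE DETERMINISTIC CASE

A *point-set* is a list $P=(p_1,\dots,p_n)$ of points of $\mathbb R^d$, with repetitions allowed. Its *bag of distances* is the multiset of the $N=n(n-1)/2$ numbers
$$\Delta_{ij}=\|p_i-p_j\|^2,\qquad i<j.$$
We write $\Pi_k(P)=\sum_{i<j}\Delta_{ij}^k$. Two point-sets have the same *shape* if they agree after a relabeling and a rigid motion, reflections included. The starting point of [1] is a theorem of Boutin and Kemper.

**Theorem 1:** [2] There is a nonzero polynomial $f$ in $2n$ variables such that, whenever a planar point-set $P$ satisfies $f(P)\neq0$, every planar point-set with the same bag of distances has the shape of $P$.

The polynomial is not unique. We call any polynomial with this property *admissible*.

A *weighted point-set* also carries weights $w_i>0$ with sum one. Its *weighted bag* and its *moments* are
$$\mathcal D_P=\sum_{i,j}w_iw_j\,\delta_{\Delta_{ij}},\qquad M_k(P)=\int x^k\,d\mathcal D_P(x).$$
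For equal weights, $M_k=2\Pi_k/n^2$ when $k\geq1$. If $\mathcal D_P\ne\mathcal D_Q$, put
$$\kappa(P,Q)=\min\{k: M_k(P)\ne M_k(Q)\}.$$
Let $K_d(n)$ be the maximum of $\kappa$ over pairs of equally weighted point-sets with $n$ points in $\mathbb R^d$. Let $K^w_d(n)$ be the maximum over pairs of weighted point-sets with at most $n$ points. These are the numbers of initial moments needed to determine the bag in all cases. Both are nondecreasing in $d$.

The known bounds are
$$K_d(n)\le \frac{n(n-1)}2,\qquad K_d^w(n)\le n(n-1). \tag{1}$$
The first follows from Newton's identities, as in Claim 3 of [1]. The second is the Vandermonde argument behind Prony's method, which Boutin, King and Walther [3] used to extend [1] to weighted mixtures. Indeed, $\mathcal D_P-\mathcal D_Q$ has total mass zero and at most $2N$ atoms in $(0,\infty)$, so it vanishes if its moments of orders $1,\dots,2N$ do.

Neither argument uses any geometry. Nevertheless, the second bound is asymptotically attained in the plane.

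**Theorem 2:** If $q<q'\le n-2$ are prime powers, then $K_2^w(n)\ge q^2+q+1$. Consequently, for all $d\ge2$,
$$n^2-O(n^{1.525})\le K_d^w(n)\le n^2-n .$$

For equal weights we have the following.

**Theorem 3:**

(a) For all $n\ge4$, we have $K_2(n)\ge (n^2-13)/3$.

(b) For each fixed odd $r\ge3$, we have $K_{2r}(n)\ge(1-1/r-o(1))N$ as $n\to\infty$. Hence $K_d(n)=(1+o(1))N$ whenever $d=d(n)\to\infty$.

We do not claim that the examples behind Theorems 2 and 3 are generic. In part (a), one of the two lists has one repeated point, and in part (b) the lists may repeat the origin. With a smaller constant, we can also satisfy the hypothesis of Theorem 1.

**Theorem 4:** For every $n\ge11$, there are an admissible polynomial $f$ and two equally weighted point-sets $P,Q$, each made of $n$ distinct points of the closed unit disc, such that $f(P)f(Q)\ne0$, the bags of $P$ and $Q$ differ, and $\kappa(P,Q)\ge n^2/4-4$.

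These are worst-case statements, and they say nothing about a randomly chosen point-set. We have not determined the constant for equal weights in the plane, where $K_2(n)/n^2$ lies asymptotically between $1/3$ and $1/2$. Our constructions do not apply to the line.

We know of no published superlinear lower bound for $K_d(n)$ or $K_d^w(n)$ in fixed dimension. Quadratic upper bounds analogous to (1) appear in sparse phase retrieval [4]. Nurowski [5] rotates concentric regular polygons against each other to obtain families of central configurations for the potential $\Pi_k$. That construction uses polygons with more than $k$ vertices, so $k$ is linear in $n$.

Several of our ingredients come from elsewhere. We use the difference sets of Singer [6] and Bose [7], whose flat power sums are familiar in Turán's power sum theory [8]. The three blocks in Theorem 3(a) resemble circular external difference families [9], except that their differences also cover zero. The coprimality device in Theorem 4 underlies coprime arrays [10], and a similar device gives the hard signals in multi-reference alignment [11].

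## III. CONSEQUENCES IN THE NON-DETERMINISTIC CASE

To a weighted point-set $P$ we attach the mixture
$$\rho_P=\sum_i w_i\,\mathcal N(p_i,\sigma^2I).$$
A *distance sample* is $\Delta=\|\mathbf x_1-\mathbf x_2\|^2$, where $\mathbf x_1,\mathbf x_2$ are drawn independently from $\rho_P$. As in [1], each sample uses a fresh pair. The variance $\sigma^2$ is known. We say that a test *distinguishes* $P$ from $Q$ if its error probability is at most $1/3$ under each of them.

**Theorem 5:** Let $n,d\geq2$.

(a) Fix weighted point-sets $P,Q$ in $\mathbb R^d$ with $\mathcal D_P\neq\mathcal D_Q$. As $\sigma\to\infty$, the least number of distance samples that distinguishes them is $\Theta(\sigma^{4\kappa(P,Q)})$, with constants depending on $P,Q$. The largest such exponent for at most $n$ points is therefore $4K_d^w(n)=(4+o(1))n^2$.

(b) Fix $\sigma>0$. Let $R_m$ be the minimax expected error, in the Wasserstein distance $W_1$, of estimating $\mathcal D_P$ from $m$ distance samples, where $P$ ranges over weighted point-sets with at most $n$ points in the unit ball. There are $c,C>0$, depending on $n,d,\sigma$, such that
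$$c\,m^{-1/(2K_d^w(n))}\le R_m\le C\,m^{-1/(2n^2-2n+2)} .$$
Both exponents equal $-(1+o(1))/(2n^2)$ as $n\to\infty$.

By comparison, $m$ sampled *points* determine the mixing measure itself at the rate $m^{-1/(4n-2)}$ in fixed dimension [12].

A large gap between points and distances also occurs at small noise, for the point-sets of Theorem 4. It persists if distances are replaced by triangles, or by any invariant of a fixed number of points.

**Theorem 6:** Let $n\geq 11$, $\ell\ge2$ and $\sigma^2=50\ell/n^2$. The point-sets $P,Q$ of Theorem 4 can be chosen so that the following hold.

(a) Let $h$ be any measurable function of $\ell$ points that is invariant under rigid motions. A test based on independent values of $h$, each computed from $\ell$ fresh points of the mixture, needs at least $2^{n^2}$ values to distinguish $P$ from $Q$.

(b) A sample of $C_\ell n^4$ points distinguishes $P$ from $Q$, even if the whole sample is subjected to one unknown rigid motion. Here $C_\ell$ depends only on $\ell$.

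The setting of [1] is the case $\ell=2$, where $\sigma=10/n$.

## IV. NUMERICAL EXAMPLES

The following instances of our constructions are exact and can be checked by hand.

For Theorem 2, let $P$ consist of the points of the unit circle at angles $\frac{2\pi}7\{0,1,3\}$, each with weight $\sqrt{13}$, and the center with weight $4\sqrt7$. Let $Q$ consist of the points at angles $\frac{2\pi}{13}\{0,1,3,9\}$, each with weight $\sqrt7$, and the center with weight $3\sqrt{13}$. The total weights are equal. After normalization, the first six moments agree and the seventh does not. With $q=31$ and $q'=32$, the same construction gives $K_2^w(34)\ge993$, against the upper bound $1122$.

For Theorem 3, take $n=10$, the size used in the experiments of [1]. Consider the subsets
$$A=\{0\},\qquad B=\{0,5,10,24\},\qquad C=\{1,14,18,22,26\}$$
of $\mathbb Z_{29}$. Together, the differences $A-B$, $B-C$ and $C-A$ cover each residue exactly once. Obtain $P$ by placing each of the ten listed residues $j$ on the unit circle at angle $2\pi j/29$. Obtain $Q$ by then turning $C$ through $120^\circ$ and $B$ through $240^\circ$. We have
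$$\Pi_k(Q)=\Pi_k(P)\quad(1\le k\le28),\qquad \Pi_{29}(Q)=\Pi_{29}(P)+87,$$
although a planar shape with ten points has only 17 parameters.

## V. PROOF OF THEOREM 2

We identify $\mathbb R^2$ with $\mathbb C$. All our constructions use the following quadrature formula.

**Claim 1:** Let $L\geq1$ be an integer, let $u,t,\theta$ be real, and let $c_k$ be the constant term of the Laurent polynomial $(u-tz-tz^{-1})^k$. Then
$$\frac1L\sum_{j=0}^{L-1}\Big(u-2t\cos\big(\theta+\tfrac{2\pi j}L\big)\Big)^k=\begin{cases}c_k,&k<L,\\ c_L+2(-t)^L\cos L\theta,&k=L.\end{cases}$$

*Proof:* Averaging over $z=e^{\mathrm i(\theta+2\pi j/L)}$ removes every power of $z$ whose exponent is not a multiple of $L$. ∎

Let $q$ be a prime power and $v=q^2+q+1$. By Singer's theorem [6], there is a set $S\subset\mathbb Z_v$ with $q+1$ elements such that each nonzero residue equals $x-y$ for exactly one ordered pair $(x,y)\in S^2$. Give each point $e^{2\pi\mathrm ix/v}$, $x\in S$, the weight $v^{-1/2}$. The total weight is $s=(q+1)/\sqrt v$. Do the same for $q'$, obtaining $v'>v$ and $s'$.

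The two totals need not agree, and we compensate by exchanging them. Form $P$ by adding to the first configuration the origin with weight $s'$. Form $Q$ by adding to the second the origin with weight $s$. Each now has total weight $s+s'$, by which we divide.

For $k\ge1$, the difference set property gives
$$(s+s')^2M_k(P)=2ss'+\frac1v\sum_{j=0}^{v-1}\Big(2-2\cos\frac{2\pi j}v\Big)^k,$$
where the term $j=0$ is zero. The same formula holds for $Q$ with $v'$ in place of $v$. By Claim 1, the two expressions agree for $k<v$ and differ by $2(-1)^v$ for $k=v$. Thus $\kappa(P,Q)=v$. The point-sets have $q+2$ and $q'+2$ points, which proves the first assertion.

For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [13]. Taking for $q<q'$ the two largest primes not exceeding $n-2$, we get $q\ge n-O(n^{0.525})$. Together with (1), this proves the theorem. ∎

## VI. PROOF OF THEOREM 3

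We begin with part (a). Write $n=3t+\varepsilon$ with $\varepsilon\in\{0,\pm1\}$. Choose positive integers $a,b,c$ with sum $n$ as follows, and put $L=ab+bc+ca$.

| Case | $(a,b,c)$ | $L$ |
|---|---|---|
| $\varepsilon=0$ | $(t-1,\ t,\ t+1)$ | $3t^2-1$ |
| $\varepsilon\ne0$, $3\nmid t$ | $(t,\ t,\ t+\varepsilon)$ | $3t^2+2\varepsilon t$ |
| $\varepsilon\ne0$, $3\mid t$ | $(t-2\varepsilon,\ t+\varepsilon,\ t+2\varepsilon)$ | $3t^2+2\varepsilon t-4$ |

In every case $\gcd(a,b,c)=1$, $3\nmid L$ and $L\ge(n^2-13)/3$.

Let $G$ be the abelian group with generators $\alpha,\beta,\gamma$ and relations
$$\alpha+\beta+\gamma=0,\qquad a\alpha=b\beta=c\gamma .$$
The relation matrix has rows $(1,1,1)$, $(a,-b,0)$ and $(0,b,-c)$. Its determinant is $L$, and its $2\times2$ minors include $-a$, $b$ and $-c$. By the Smith normal form, $G$ is cyclic of order $L$. Consider the progressions
$$A=(j\alpha)_{0\le j<a},\qquad B=(j\beta)_{0\le j<b},\qquad C=(j\gamma)_{0\le j<c}.$$
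The next claim is an algebraic form of the tiling of a hexagon by three parallelograms. Sums and differences of lists are counted with multiplicity.

**Claim 2:** Together, the lists $B+C$, $\ \alpha+C+A$ and $\alpha+\beta+A+B$ contain each element of $G$ exactly once.

*Proof:* They have $L$ entries in total, so it suffices to show that every nontrivial character of $G$ sums to zero over them. Let $x,y,z$ be its values at $\alpha,\beta,\gamma$. Then $xyz=1$ and $x^a=y^b=z^c=:w$. Writing $\hat A,\hat B,\hat C$ for its sums over $A,B,C$, we must show that
$$\hat B\hat C+x\,\hat C\hat A+xy\,\hat A\hat B=0 .$$
If none of $x,y,z$ equals 1, the left side is
$$(w-1)^2\,\frac{(x-1)+x(y-1)+xy(z-1)}{(x-1)(y-1)(z-1)},$$
and the numerator of the fraction is $xyz-1=0$. Otherwise exactly one of $x,y,z$ equals 1, since the character is nontrivial. Then $w=1$, so two of $\hat A,\hat B,\hat C$ vanish, and so do all three products. ∎

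The negative of a progression is a translate of it. Hence there are $t_1,t_2,t_3\in G$ such that
$$t_1+B-C,\qquad t_2+C-A,\qquad t_3+A-B$$
partition $G$. Identify $G$ with the subgroup of order $L$ of $\mathbb R/2\pi\mathbb Z$. For any angle $\theta$ with $3\theta+t_1+t_2+t_3=0$ in $\mathbb R/2\pi\mathbb Z$, we can solve
$$s_2-s_3=t_1+\theta,\qquad s_3-s_1=t_2+\theta,\qquad s_1-s_2=t_3+\theta .$$
Place $n$ points on the unit circle at the angles $s_1+A$, $s_2+B$ and $s_3+C$. The distances within a block do not depend on $\theta$. The squared distances between different blocks are exactly
$$2-2\cos(\theta+2\pi j/L),\qquad 0\le j<L .$$

Since $3\nmid L$, there is a solution $\theta_0$ in $G$, and $\theta_0+2\pi/3$ is another solution. The corresponding values of $\cos L\theta$ are $1$ and $-1/2$. By Claim 1, the two point-sets have $\kappa=L$. This proves (a).

For part (b), write $r=2s+1$. Let $q\le n$ be the largest prime with $q\equiv-1\pmod r$. By the prime number theorem for arithmetic progressions, $q=(1-o(1))n$. Put
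$$v=q^2-1,\qquad g=v/r,\qquad L=sg=\Big(1-\frac1r\Big)\frac{q^2-1}2 .$$
By Bose's theorem [7], there is a set $S\subset\mathbb Z_v$ with $q$ elements such that each residue not divisible by $q+1$ equals $x-y$ for exactly one ordered pair $(x,y)\in S^2$. Since $r\mid q+1$, this applies to every residue not divisible by $r$.

Given a real number $\theta$, define
$$\varphi_h=\theta+\frac{2\pi h}L-\frac{2\pi h}v,\qquad \varphi_{-h}=-\varphi_h\qquad(1\le h\le s),$$
with indices read modulo $r$. Let $H$ be the Hermitian matrix indexed by $\mathbb Z_r$ with $H_{jj}=r$ and $H_{jk}=e^{\mathrm i\varphi_{j-k}}$ for $j\ne k$. It is strictly diagonally dominant, hence positive definite. So $H_{jk}=\langle u_j,u_k\rangle$ for some vectors $u_j\in\mathbb C^r=\mathbb R^{2r}$, the inner product being linear in its first argument. Let $P_\theta$ consist of the points
$$e^{2\pi\mathrm ix/v}\,u_{x\bmod r},\qquad x\in S,$$
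and $n-q$ copies of the origin.

Distances to the origin do not depend on $\theta$. Neither do distances between points with $x\equiv y\pmod r$. Every other pair can be ordered in exactly one way so that
$$x-y=h+rj\ \text{ in }\mathbb Z_v,\qquad 1\le h\le s,\quad 0\le j<g,$$
and each $(h,j)$ occurs exactly once. The squared distance of this pair is
$$2r-2\cos\Big(\frac{2\pi(h+rj)}v+\varphi_h\Big)=2r-2\cos\Big(\theta+\frac{2\pi(h+sj)}L\Big).$$
The integers $h+sj$ run through $1,\dots,L$. Claim 1 therefore gives $\kappa(P_0,P_{\pi/L})=L=(1-1/r-o(1))N$. The last assertion of (b) follows from (1) and monotonicity in $d$, because $r$ is arbitrary. ∎

## VII. PROOF OF THEOREM 4

Write $n=a+b$, where $b-a$ is $1$ if $n$ is odd, $2$ if $4\mid n$, and $4$ otherwise. Then $5\le a<b$, the numbers $a,b$ are coprime, $a>n/3$, and $L:=ab\ge n^2/4-4$. Let $U_m$ be the group of $m$th roots of unity. For $0<t\le1$, put
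$$P(t,\theta)=te^{\mathrm i\theta}U_a\cup U_b .$$
Call a pair with one point in each polygon a *cross pair*. Since $U_L$ is the direct product of $U_a$ and $U_b$, the cross pairs have squared distances $1+t^2-2t\cos(\theta+2\pi j/L)$, $0\le j<L$. We take
$$P=P(t,1/L),\qquad Q=P(t,3/L), \tag{2}$$
with $t<1$ close to 1, and in particular $t^a\ge1/2$. By Claim 1, $\kappa(P,Q)=L$. It remains to construct $f$.

Fix $\theta\in\{1/L,3/L\}$, so that $\theta/\pi$ is irrational. For $x=(x_{ij})\in\mathbb C^N$, with $x_{ji}=x_{ij}$ and $x_{ii}=0$, let
$$\Gamma(x)=\tfrac12\,(x_{in}+x_{jn}-x_{ij})_{i,j<n},\qquad V=\{x:\operatorname{rank}\Gamma(x)\le2\}.$$
The map $\Gamma$ is a linear isomorphism onto the symmetric matrices. The matrix $\Gamma(x)$ represents the quadratic form $-\frac12\sum_{i,j} x_{ij}c_ic_j$ on the hyperplane $\sum c_i=0$, so $V$ is invariant under relabelings of the points. A real $x\in V$ is the vector of squared distances of a planar point-set exactly when this form is positive semidefinite. Let $x(t)\in V$ be the vector of $P(t,\theta)$.

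**Claim 3:** Let $t$ be close enough to 1. If a permutation $\nu$ of the $N$ coordinates satisfies $\nu x(t)\in V$, then there is a relabeling $\tau$ such that $\tau\nu$ fixes $x(t)$ and fixes every cross pair.

*Proof:* First let $t=1$, and put $y=\nu x(1)\in V$. A chord of the unit circle has length at most 1 exactly when its angle is at most $\pi/3$. So at most
$$\frac{a^2}6+\frac{b^2}6+\frac{ab}3+1=\frac{n^2}6+1$$
entries of $y$ are at most 1. Since $n\geq 11$, more than $n^2/4$ entries lie in $(1,4]$. By Mantel's theorem, three of them belong to the three pairs of some triple of indices. Their square roots satisfy the strict triangle inequalities, so the quadratic form of $y$ is positive definite on a plane. As its rank is at most 2, it is positive semidefinite. Thus $y$ comes from points $z_1,\dots,z_n\in\mathbb C$, which are distinct, and we may assume $\sum z_i=0$.

For any centered planar point-set, expansion gives
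$$\Pi_1=n\sum|z_i|^2,\qquad \Pi_2=n\sum|z_i|^4+2\Big(\sum|z_i|^2\Big)^2+\Big|\sum z_i^2\Big|^2 .$$
For $P(1,\theta)$ these equal $n^2$ and $3n^2$. Hence $\sum|z_i|^2=n$ and $\sum|z_i|^4\le n$. It follows that $\sum(|z_i|^2-1)^2\le0$, so all the $z_i$ lie on the unit circle.

On that circle, a distance determines the ratio $z_i/z_j$ up to inversion. So $ab$ pairs have their ratio in $e^{\pm\mathrm i\theta}U_L$, another $\binom a2$ in $U_a\setminus\{1\}$, and the remaining $\binom b2$ in $U_b\setminus\{1\}$. Group the points by cosets of $U_L$. Three different groups would give $e^{\mathrm i(\pm\theta\pm\theta\pm\theta)}\in U_L$ for some choice of signs, which is impossible. There are therefore two groups. Their sizes have sum $n$ and product $ab$, so they are $a$ and $b$.

Each group lies in a coset of $U_a$ or of $U_b$, because the quotient of an element of $U_a\setminus\{1\}$ by an element of $U_b\setminus\{1\}$ lies in neither subgroup. The group of size $b>a$ is thus a full coset of $U_b$. It uses up all the ratios in $U_b\setminus\{1\}$, so the other group is a full coset of $U_a$. After a rotation, and possibly a reflection, the points form $\omega e^{\mathrm i\theta}U_a\cup U_b$ with $\omega\in U_L$. A rotation by an element of $U_b$ removes $\omega$. Hence $\tau\nu x(1)=x(1)$ for some relabeling $\tau$.

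Since $\theta/\pi$ is irrational, each cross entry of $x(1)$ differs from all other entries. Since $a,b$ are coprime, the two polygons have no distance in common. So $\tau\nu$ fixes the cross pairs and only permutes equal distances within each polygon. It therefore fixes $x(t)$ for every $t$.

Finally, $V$ is closed and there are finitely many $\nu$. So for $t$ close to 1, the condition $\nu x(t)\in V$ implies $\nu x(1)\in V$. ∎

**Claim 4:** For $0<t<1$, the projection of $V$ onto the cross coordinates is injective near $x(t)$.

*Proof:* We first show that the cross pairs form an infinitesimally rigid framework. This is a case of a theorem of Bolker and Roth [14], and we include a direct proof. Let $y$ range over the inner polygon and $z$ over the outer one, viewed in $\mathbb R^2$. Suppose that velocities $u_y,u_z$ satisfy $(y-z)\cdot(u_y-u_z)=0$, that is,
$$y\cdot u_y+z\cdot u_z=y\cdot u_z+z\cdot u_y\quad\text{for all }y,z. \tag{3}$$
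After subtracting a translation, we may assume that the $u_z$ have mean zero.

Each polygon has mean zero and a nonzero scalar covariance matrix. Multiplying (3) by $z$ and averaging over $z$ thus shows that $u_y=Ey+e$ for a matrix $E$ and a vector $e$. In the same way $u_z=Fz$, with no constant term by our normalization.

Averaging (3) over $z$ gives $y\cdot Ey+y\cdot e=-c$ for a constant $c$. A trigonometric polynomial of degree at most 2 with five zeros vanishes identically, so $e=0$ and $E+E^T=-2ct^{-2}I$. Averaging (3) over $y$ now gives $z\cdot Fz=c$, so $F+F^T=2cI$. Equation (3) reduces to $y\cdot(F+E^T)z=0$, whence $F=-E^T$. Therefore $c=ct^{-2}$, and $c=0$. So $E=F$ is skew-symmetric, and the velocities are those of a rigid motion.

Now label the points so that $p_1,p_2,p_n$ are not collinear. Near $x(t)$, the points of $V$ satisfy $\Gamma=C^TH^{-1}C$, where $C$ consists of the first two rows of $\Gamma$ and $H$ is its leading $2\times2$ block. Thus $V$ is locally parametrized by the $2n-3$ free entries of $C$, through rational functions with real coefficients. For real parameters, the columns of $H^{-1/2}C$ together with the origin form a smoothly varying planar point-set.

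A real vector in the kernel of the Jacobian of the cross coordinates therefore gives velocities satisfying (3). These leave $\Gamma$ stationary, so the vector is zero. The Jacobian is a real matrix, so it is also injective over $\mathbb C$. A holomorphic map with injective differential is locally injective. ∎

Fix $t<1$ so that Claim 3 holds for both values of $\theta$. For each permutation $\nu$, decompose $V\cap\nu^{-1}V$ into irreducible components.

Suppose that a component $Z$ contains $x(t)$, and take $\tau$ from Claim 3. For $y\in Z$ near $x(t)$, the points $y$ and $\tau\nu y$ both lie in $V$ near $x(t)$, and they have the same cross coordinates. By Claim 4 they are equal. A nonempty open subset of an irreducible complex variety, in the usual topology, is Zariski dense. Hence $\tau\nu y=y$ on all of $Z$.

Choose a polynomial $g$ with $g(x(t))\ne0$ that vanishes on every component not containing $x(t)$, for every $\nu$. For a planar point-set $R$ with vector of squared distances $\Delta(R)$, put $f_\theta(R)=|g(\Delta(R))|^2$. This is a real polynomial in the coordinates of $R$.

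Suppose that $f_\theta(R)\neq0$ and that $R'$ has the same bag as $R$, say $\Delta(R')=\nu\Delta(R)$. Then $\Delta(R)$ lies in a component of $V\cap\nu^{-1}V$ containing $x(t)$. So $\tau\Delta(R')=\Delta(R)$ for a relabeling $\tau$, and $R'$ has the shape of $R$. Thus $f_\theta$ is admissible. The polynomial $f=f_{1/L}+f_{3/L}$ is then admissible, and it is positive at both $P$ and $Q$. ∎

## VIII. PROOF OF THEOREMS 5 AND 6

We use a standard moment matching bound; compare [11], [15].

**Claim 5:** Let $U,U'$ be random vectors with mean zero and norm at most $R$, whose moments of degree less than $J$ agree. Let $Z$ be an independent standard Gaussian vector, and put
$$\eta=4e^{R^2/2}\sum_{j\ge J}\frac{R^{2j}}{j!}.$$
If $m\le1/(3\eta)$, then the laws of $m$ independent copies of $U+Z$ and of $U'+Z$ are at total variation distance less than $1/3$. In particular, no test distinguishes them.

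*Proof:* Let $\phi,g,g'$ be the densities of $Z$, $U+Z$ and $U'+Z$. Jensen's inequality gives $g\ge e^{-R^2/2}\phi$. If $\lambda$ is the difference of the laws of $U$ and $U'$, then
$$\int\frac{(g-g')^2}\phi=\iint e^{u\cdot u'}\,d\lambda(u)\,d\lambda(u')\le4\sum_{j\ge J}\frac{R^{2j}}{j!},$$
because the terms $(u\cdot u')^j$ with $j<J$ integrate to zero. So $\chi^2(g'\|g)\le\eta$. The total variation distance for $m$ copies is at most $\frac12\sqrt{(1+\eta)^m-1}\le\frac12\sqrt{e^{1/3}-1}<\frac13$. ∎

*Proof of Theorem 5:* Let $k=\kappa(P,Q)$, and let $D$ bound both diameters. Draw indices $i,j$ independently according to the weights of $P$, draw $O$ uniformly from the orthogonal group, and put
$$U=\frac{O(p_i-p_j)}{\sqrt2\,\sigma}.$$
Define $U'$ from $Q$ in the same way. A distance sample from $P$ has the law of $2\sigma^2\|U+Z\|^2$. By orthogonal invariance, the moments of $U$ of odd degree vanish, and those of degree $2h$ are fixed multiples of $M_h(P)/\sigma^{2h}$. So Claim 5 applies with $J=2k$, and
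$$\eta=O\big((D/\sigma)^{4k}\big)\qquad\text{when }D\le\sigma. \tag{4}$$
This gives the lower bound in (a).

For the upper bound, note that $E\|\mu+\sqrt2\sigma Z\|^{2h}$ is a homogeneous polynomial of degree $h$ in $\|\mu\|^2$ and $\sigma^2$, monic in the former. Hence, as in [1], [3],
$$E\Delta^h=M_h+\sum_{j<h}c_{hj}\,\sigma^{2(h-j)}M_j, \tag{5}$$
where $c_{hj}$ depends only on $h,j,d$. The two means of $\Delta^k$ thus differ by the nonzero constant $M_k(P)-M_k(Q)$, while the variances are $O(\sigma^{4k})$. Chebyshev's inequality completes (a).

For the lower bound in (b), take $P,Q$ with $k=K^w_d(n)$, and scale both by $\epsilon=c_0m^{-1/(4k)}$. If $c_0$ is small, they lie in the unit ball, and by (4) the two laws of the $m$ samples are at total variation distance less than $1/3$. Their weighted bags are at distance $\epsilon^2W_1(\mathcal D_P,\mathcal D_Q)$. By the triangle inequality, any estimator has expected error at least a third of this under one of the two laws.

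For the upper bound in (b), we use Proposition 1 of Wu and Yang [15]. It states that if two probability measures on a fixed bounded interval have at most $s$ atoms each, and their first $2s-1$ moments differ by at most $\delta$, then their $W_1$ distance is $O(s\delta^{1/(2s-1)})$. Here $\mathcal D_P$ has at most $s=N+1$ atoms in $[0,4]$.

Inverting the triangular system (5) gives estimates of $M_1,\dots,M_{2N+1}$ whose largest error has expectation $O(m^{-1/2})$, uniformly in $P$. Among probability measures on $[0,4]$ with at most $s$ atoms, choose one whose moments are closest to these estimates in the maximum norm. Its moments are within twice that error of the true ones. The quoted proposition and Jensen's inequality give $R_m=O(m^{-1/(4N+2)})$. ∎

*Proof of Theorem 6:* Take $P,Q$ as in (2). For (a), draw $z_1,\dots,z_\ell$ independently and uniformly from $P(t,\theta)$, draw a uniform angle $\psi$, and put
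$$U=\sigma^{-1}e^{\mathrm i\psi}(z_1,\dots,z_\ell)\in\mathbb C^\ell .$$
This vector has mean zero, and $\|U\|^2\le R^2:=n^2/50$. By the invariance of $h$, one observation has the law of $h(\sigma(U+Z))$.

Consider a monomial $\prod_s U_s^{j_s}\overline{U_s}^{\,k_s}$ in the coordinates of $U$, and put $e_s=j_s-k_s$. Its expectation vanishes unless $\sum e_s=0$. In that case it is a constant multiple of
$$\prod_{s=1}^\ell\Big(a\,t^{j_s+k_s}e^{\mathrm ie_s\theta}\,\mathbf 1_{a\mid e_s}+b\,\mathbf 1_{b\mid e_s}\Big).$$
Each nonzero term in the expansion of this product is a constant times $e^{\mathrm ir\theta}$. Here $r$ is a sum of some of the $e_s$, all divisible by $a$, and $-r$ is the sum of the others, all divisible by $b$. So $L\mid r$. If $r\ne0$, the degree of the monomial is at least $\sum|e_s|\ge2L$.

The moments of degree less than $J=2L$ are therefore independent of $\theta$. Since $J\ge n^2/2-8\ge0.4n^2$, we have $R^2/J\le1/20$. Using $j!\ge(j/e)^j$, we get
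$$\eta\le4e^{n^2/100}\sum_{j\ge J}(e/20)^j\le8e^{-0.78n^2}.$$
By Claim 5, any test needs more than $e^{0.78n^2}/24$ observations. This exceeds $2^{n^2}$ for $n\ge11$.

For (b), let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb C$ be the sampled points, let $\hat\mu$ be their mean, and put
$$\hat c_j=\frac1m\sum_s(\mathbf x_s-\hat\mu)^j,\qquad T=\operatorname{Re}\Big(\hat c_a^{\,b}\;\overline{\hat c_b}^{\,a}\Big).$$
The statistic $T$ is invariant under rigid motions, so we may assume that none has been applied. Since the noise is rotation invariant, $E\mathbf x^j=\frac1n\sum_ip_i^j$. Thus
$$E\mathbf x=0,\qquad E\mathbf x^a=\frac an\,t^ae^{\mathrm ia\theta},\qquad E\mathbf x^b=\frac bn,$$
and the last two numbers have modulus at least $1/6$.

Let $\xi_s=1+1/n+\sigma|Z_s|$, where $\sigma Z_s$ is the noise in $\mathbf x_s$. Since $n\sigma=\sqrt{50\ell}$,
$$E\xi_s^{2n}\le E\exp\big(2+2\sqrt{50\ell}\,|Z_s|\big)=O_\ell(1).$$
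In particular, $\mathbf x^j$ has variance $O_\ell(1)$ for $j\le n$. Moreover, if $|\hat\mu|\le1/n$ and $j\leq n$, then
$$|(\mathbf x_s-\hat\mu)^j-\mathbf x_s^j|\le n|\hat\mu|\,\xi_s^n .$$

Take $m=C_\ell n^4$. By the inequalities of Chebyshev and Markov, with probability at least $2/3$ we have $|\hat\mu|=O_\ell(m^{-1/2})$ and
$$|\hat c_j-E\mathbf x^j|=O_\ell(nm^{-1/2})\qquad\text{for }j=a,b .$$
If $C_\ell$ is large enough, the arguments of $\hat c_a$ and $\hat c_b$ are then within $1/(2n)$ of $a\theta$ and $0$, respectively. The argument of $\hat c_a^{\,b}\,\overline{\hat c_b}^{\,a}$ is thus within $1/2$ of $L\theta$, which is $1$ for $P$ and $3$ for $Q$. So $T>0$ in the first case and $T<0$ in the second. ∎
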